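# A Sharp Limit on the Classification Gain from Explicit Durations in Hidden Semi-Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Explicit sojourn distributions are expected to improve the recovery of latent regimes, but the reported gains over hidden Markov models are often modest. We determine the order of the largest possible gain for stationary records with known parameters. We assume overlapping emissions with comparable pairwise separations, embedded transition probabilities bounded below, and sojourns that are log-concave or negative binomial with size bounded below. Sojourn means are of order $m$, and their standard deviations are of order $\sigma\ge1$. The largest factor by which any classifier can reduce the error rate of the hidden Markov classifier is then of order $(m/\sigma)^{2/3}$ with two states, and $\{(m/\sigma)/\log(2+m/\sigma)\}^{2/3}$ with more. Gaussian emissions attain both orders. For two states with Poisson sojourns, the factor is the cube root of the mean duration. The gain tends to one when $\sigma$ times the information per observation tends to infinity. With two states, neither retuning a persistent hidden Markov chain nor applying a running mode improves the order of the hidden Markov error.

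*Keywords:* Bayes risk; Change point; Explicit-duration model; Misspecified smoothing; Sojourn distribution.

## 1 Introduction

In a sequence of curves generated by persistent regimes, neighboring observations help to classify an ambiguous curve. A hidden Markov model (HMM) exploits this persistence. A hidden semi-Markov model (HSMM) also exploits the distribution of the time spent in each regime, at a higher computational cost. The choice between them depends on how much this second source of information can add.

Suherlan, Porcu and Maruotti (2026) study the question numerically for longitudinal functional data. In their scenario with overlapping regimes and Poisson sojourns, the adjusted Rand index rises from about 0.76 for a mixture to 0.93 for an HMM, but only to 0.94 for the correctly specified HSMM. In their activity data, a running mode of the mixture labels competes with both temporal models. Hoover, Kashlak and Heo (2026) also report benefits from explicit durations when functional emissions overlap. Such experiments leave open whether another design, or a better classifier, could produce a much larger gain.

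The closest theory concerns a latent process that is itself Markov. Yao (1985) studied the smoothing of a noisy telegraph signal, and Shue, Anderson and De Bruyne (2000) showed that the smoothing error of a slowly switching HMM is at most of the order of its switching rate. Gassiat, Kaddouri and Naulet (2023) determined the order of the Bayes risk for general emissions and a fixed transition matrix. Kaddouri and Ndaoud (2026) obtained sharp bounds for slowly mixing two-state Gaussian models. To assess explicit durations, one needs instead the Bayes risk under non-geometric sojourns and the risk of an HMM that is misspecified for them.

We bound both risks under Assumption 1 below, which requires overlapping emissions, regular sojourn laws, comparable states and positive embedded transitions. Let $I$ be the Bhattacharyya distance between emissions, and let $m$ and $\sigma$ be the mean and standard deviation of a sojourn. The HMM mislabels of order $\min(m,1/I)$ observations per regime change. No classifier can reduce this below the order of
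$$
\omega=\min\{m,\ 1/I,\ (\sigma^2/I)^{1/3}\},\tag{1}
$$
and with two states this order is attained. These bounds lead to the exact order of the largest gain. Their constants do not depend on the emission family or on the dimension of the observations.

The proofs draw on several classical ideas: Le Cam's two-point method, change-point estimation under a flat prior (Ritov, 1990), minimum contrast estimation (Birgé and Massart, 1993) and monotonicity under transpositions (Hollander, Proschan and Sethuraman, 1977). The cube root reflects the same balance as the estimation of an image boundary of smoothness $1/2$ (Korostelev and Tsybakov, 1993). Kim and Lamacraft (2024) study a related problem of tracking a random walk in noise. Section 2 introduces the model, Section 3 states the results, Section 4 applies them to standard sojourn families, and Section 5 concludes. Proofs are in the appendices.

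## 2 Hidden semi-Markov classification and its benchmark

### 2.1 Explicit-duration model

Let $(S_t)_{t\in\mathbb Z}$ be a stationary semi-Markov sequence on $\{1,\ldots,K\}$, with $K\ge2$. A *run* is a maximal interval on which $S$ is constant. The states of successive runs form a Markov chain with transition matrix $P^*=(p^*_{jk})$, where $p^*_{kk}=0$. Given these states, run lengths are independent. A run in state $k$ has length distribution $\varphi_k$ on $\{1,2,\ldots\}$, with mean $m_k$, standard deviation $\sigma_k$ and survivor function $\bar\varphi_k(u)=\sum_{v\ge u}\varphi_k(v)$.

Given $S$, the observations $Y_t$ are independent with densities $f_{S_t}$ on an arbitrary measurable space. For instance, $Y_t$ may contain the basis coefficients of a curve, with Gaussian, contaminated-Gaussian or multivariate-$t$ emissions. Put
$$
I_{jk}=-\log\int\sqrt{f_jf_k},\qquad I=\min_{j\ne k}I_{jk},\qquad m=\min_km_k,\qquad \sigma=\min_k\sigma_k .
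$$

### 2.2 Classification rules

The HSMM label $S_t^*$ maximizes $\Pr(S_t=k\mid Y)$, where $Y$ is the whole record. Its error rate $R^*=\Pr(S_0^*\ne S_0)$ is the Bayes risk. It bounds from below the error rate of every classifier, including those that use a finite window or estimated parameters.

The benchmark HMM has the true emissions and the true one-step transition probabilities,
$$
p_{kk}=1-1/m_k,\qquad p_{jk}=p^*_{jk}/m_j\quad(j\ne k).
$$
Let $\gamma_t(k)$ be its smoothing probabilities given $Y$. For a positive transition matrix, these exist as limits over growing windows (Cappé, Moulines and Rydén, 2005, Chapter 4). The HMM label $\widehat S_t$ maximizes $\gamma_t(k)$. Both rules resolve ties in favor of the smallest label.

We write $R^{\mathrm H}=\Pr(\widehat S_0\ne S_0)$, computed under the true semi-Markov law. The *gain from explicit durations* is $R^{\mathrm H}/R^*\ge1$.

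### 2.3 Assumptions

A mass function is *log-concave* if its support is an interval and $\varphi(v)^2\ge\varphi(v-1)\varphi(v+1)$. Geometric and shifted Poisson laws are examples.

**Assumption 1.** For a fixed $A\ge2$:

- (A1) $p^*_{jk}\ge1/A$ for all $j\ne k$.
- (A2) Each $\varphi_k$ is log-concave, or shifted negative binomial with size at least $1/A$. Moreover, $\sigma\ge1$, $m_k\le Am$ and $\sigma_k\le A\sigma$.
- (A3) $0<I\le A$, and $I_{jk}\le AI$ for all $j\ne k$.

Throughout, $c$ and $C$ are positive constants that depend only on $A$ and may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$. Note that (A1) implies $K\le A+1$.

## 3 Limits on the gain from explicit durations

### 3.1 Classification risks and the largest gain

**Proposition 1 (Classification risks).** *Under Assumption 1, with $\omega$ as in (1):*

1. *$R^{\mathrm H}\asymp\min\{1,1/(mI)\}$.*
2. *$R^*\ge c\,\omega/m$. If $K\ge3$, then also $R^*\ge c\,e^{-CmI}$.*
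3. *$R^*\le C\omega/m$ if $K=2$, or if $mI\ge C\log(2+m/\sigma)$.*

To interpret the last term of (1), consider $n$ successive regime changes. They drift from their expected spacing by about $\sigma\sqrt n$, while their common displacement can be estimated to within $1/(nI)$. The two errors balance at $(\sigma^2/I)^{1/3}$. With three or more states the order of the regimes is also unknown, which produces the exponential lower bound.

**Proposition 2 (Largest gain).** *Fix sojourn laws and $P^*$ satisfying (A1) and (A2). Over all emissions satisfying (A3),*
$$
\sup\frac{R^{\mathrm H}}{R^*}\asymp
\begin{cases}
(m/\sigma)^{2/3},&K=2,\\[4pt]
\left\{\dfrac{m/\sigma}{\log(2+m/\sigma)}\right\}^{2/3},&K\ge3.
\end{cases}
$$
*Gaussian emissions with a common covariance matrix attain both orders.*

### 3.2 Asymptotic optimality of the hidden Markov rule

When sojourns vary on a scale much larger than $1/I$, the two risks agree even in their leading constants.

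**Proposition 3 (Vanishing benefit).** *Along any sequence of models that satisfy Assumption 1 with the same $A$ and have $\sigma I\to\infty$, the gain $R^{\mathrm H}/R^*$ tends to one.*

### 3.3 Retuned chains and running modes

For $K=2$, a large gain cannot be attributed to a poor choice of benchmark. Put $X_t=\log\{f_1(Y_t)/f_2(Y_t)\}\in[-\infty,\infty]$. A *monotone smoother* assigns state 1 at time $t$ when $G\{(X_{t+i})_{i\in\mathbb Z}\}$ exceeds a fixed threshold, strictly or weakly. Here $G$ is a pointwise limit of functions $G_n(x_{-n},\ldots,x_n)$ with two properties:

- $G_n$ is nondecreasing in each coordinate.
- $G_n$ does not decrease when two adjacent coordinates, strictly on the same side of zero, are exchanged so that the larger is nearer to zero.

**Proposition 4 (Monotone smoothers).** *Let $K=2$. Monotone smoothers include every centered running mode of the labels obtained by thresholding $X_t$. They also include every HMM rule with the true emissions and a positive transition matrix satisfying $p_{11}+p_{22}\ge1$. For any stationary binary latent process and any integer $d\ge1$ with $(d+1)I\le1/32$, each monotone smoother has error rate at least*
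$$
\tfrac14\Pr(S_0=1,\ S_d=2).\tag{2}
$$
*Under Assumption 1, its error rate is at least $c\min\{1,1/(mI)\}$.*

## 4 Applications to standard sojourn families

### 4.1 Shifted Poisson sojourns

Consider two states with Poisson parameters of order $\lambda\to\infty$, and let $I=\lambda^{-a}$. Table 1 follows from Propositions 1 and 3.

*Table 1: Orders of the error rates and of the gain for two states with Poisson sojourns.*

| Range | $R^{\mathrm H}$ | $R^*$ | Gain |
|---|---|---|---|
| $0\le a<1/2$ | $\lambda^{a-1}$ | $\lambda^{a-1}$ | tends to 1 |
| $1/2\le a\le1$ | $\lambda^{a-1}$ | $\lambda^{(a-2)/3}$ | $\lambda^{(2a-1)/3}$ |
| $1\le a\le2$ | $1$ | $\lambda^{(a-2)/3}$ | $\lambda^{(2-a)/3}$ |
| $a\ge2$ | $1$ | $1$ | bounded |

The gain peaks at $\lambda^{1/3}$, when an entire run carries information of order one. For $1<a<2$ the information in a run vanishes, yet the HSMM error tends to zero and that of every monotone smoother does not. Under Assumption 1 this cannot happen with three or more states, by Proposition 1(2).

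For fixed emissions, the gain tends to one. Thus long Poisson sojourns bring asymptotically no reduction in the error rate, although they are very far from geometric.

### 4.2 Shifted negative-binomial sojourns

For sojourns with mean $1+\mu\ge2$ and size $r\ge1/A$, we have $(m/\sigma)^2\asymp\min(\mu,r)$. The largest two-state gain is therefore of order $\min(\mu,r)^{1/3}$. Under Assumption 1, sizes in a fixed compact subset of $(0,\infty)$ allow only a bounded gain, however long the runs are. This covers the overdispersed sizes 0.31 and 0.15 that Suherlan et al. (2026) estimate from air-quality data.

## 5 Conclusion

Under Assumption 1, the largest classification gain from explicit durations is governed by the coefficient of variation of the sojourns, raised to the power $-2/3$. There is a logarithmic loss when the order of the regimes is random. A large gain requires both regular durations and observations too weak to locate a single change to within one standard deviation of a sojourn.

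The constants are not optimized, so the results do not predict the numerical gain in a particular experiment. They concern pointwise error rates with known parameters, and they say nothing about predictive likelihood. They are not uniform as the emissions become perfectly separated. Some regularity of the sojourn laws is necessary (Remark 1). Natural extensions include sparse embedded chains and the exact limiting constant in the cube-root range.

## Appendix A. Sojourn and likelihood-ratio lemmas

Put $\xi=mI$. Write $P_s$ and $E_s$ for the law and expectation of $Y$ given $S=s$, and $D(s,s')$ for Hamming distance. The Hellinger affinity $\rho$ of $P_s$ and $P_{s'}$ and their total-variation distance satisfy the standard inequalities
$$
e^{-AID(s,s')}\le\rho\le e^{-ID(s,s')},\qquad \rho^2/2\le1-\mathrm{TV}\le\rho,\qquad \mathrm{TV}\le\sqrt{1-\rho^2}.\tag{A.1}
$$

For $j\ne k$, let $\nu_{jk}=\Pr(S_0=j,S_1=k)$ and $\nu_k=\sum_{j\ne k}\nu_{jk}$. The stationary probabilities of $P^*$ are at least $1/(A+1)$, so $\nu_{jk}\asymp1/m$. Given a change from $j$ to $k$, the paths on its two sides are independent, and the adjacent runs have laws $\varphi_j$ and $\varphi_k$. In particular, time 0 lies in a state-$k$ run containing $a$ earlier and $b$ later times with probability
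$$
\nu_k\varphi_k(a+b+1).\tag{A.2}
$$

**Lemma 1 (Regularity of sojourns).** *Let $V\sim\varphi_k$, and let $U$ be a sum of $n$ independent copies of $V$. Under (A2), $\sigma\le Cm$ and $\Pr(V\le x)\le C(x/m)^{1/A}$ for $x>0$. For integers $x\ge1$,*
$$
\mathrm{TV}(U,U+1)\le1-c,\qquad \mathrm{TV}(U,U+x)\le C\{x/(\sigma\sqrt n)\}^{1/A}.
$$

*Proof.* For a unimodal law, the total-variation distance to its unit shift equals its largest mass. Also, $\mathrm{TV}(U,U+1)\le\mathrm{TV}(V,V+1)$.

Suppose that $\varphi_k$ is log-concave. Let $q=\varphi_k(v)>0$ and $i_0=\lceil2/q\rceil$. Unimodality gives $\varphi_k(v\pm i_0)\le q/2$, so log-concavity gives $\varphi_k(v\pm i)\le q2^{-i/i_0}$ for $i\ge i_0$. Hence $E(V-v)^2\le C/q^2$, and
$$
\varphi_k(v)\le C/\max(\sigma_k,|m_k-v|).\tag{A.3}
$$
This gives $\Pr(V\le x)\le Cx/m$. Some mass is at least $1/(4m_k)$ by Markov's inequality, so it also gives $\sigma\le Cm$.

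Convolution preserves log-concavity (Keilson and Gerber, 1971). Applying (A.3) to $U$ gives $\mathrm{TV}(U,U+x)\le Cx/(\sigma\sqrt n)$. Probabilities are at most one, so these linear bounds imply those with exponent $1/A$. Finally, if $q\ge1-\varepsilon$, then $\varphi_k(v\pm i)\le(\varepsilon/q)^i$. For small $\varepsilon$ this contradicts $\sigma_k\ge1$.

Negative-binomial laws of size at least one are log-concave. It remains to treat size $r\in[1/A,1)$, with success probability $\theta$. The condition $\sigma_k^2=r(1-\theta)/\theta^2\ge1$ forces $\theta<2/3$. Thus $m_k\asymp\sigma_k\asymp1/\theta$, and the largest mass is $\theta^r\le1-c$.

If $Z$ is negative binomial with size $r'$ and success probability $\theta$, then for $x\ge1$ and $z=1-1/(2x)$,
$$
\Pr(Z\le x)\le z^{-x}Ez^Z\le2(2x\theta)^{r'}.
$$
This bounds $\Pr(V\le x)$. The variable $U-n$ has size $nr$. If $nr\ge1$, it is log-concave. Otherwise $n<A$ and its masses decrease, so $\mathrm{TV}(U,U+x)=\Pr(U-n<x)$ and the last display applies. ∎

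Given a path $s$, call an interval *quiet* if $\prod_t f_j(Y_t)/f_{s_t}(Y_t)\in[1/4,4]$ for every state $j$, with the product taken over any subinterval.

**Lemma 2 (Quiet intervals).** *Under (A3), for every path $s$, an interval of length $n$ fails to be quiet with $P_s$-probability at most $CnI$.*

*Proof.* Fix $j$, and let $P'$ be the law obtained by setting the path to $j$ on the interval. Follow the likelihood ratio of $P'$ to $P_s$ from the left endpoint. Let $H_+$ and $H_-$ be the events that it first leaves $[1/2,2]$ upward, at a finite value, or downward. Then $P'(H_+)\ge2P_s(H_+)$ and $P'(H_-)\le P_s(H_-)/2$.

Every event $H$ satisfies $\{P'(H)^{1/2}-P_s(H)^{1/2}\}^2\le2(1-\rho)\le2AIn$. Hence $P_s(H_\pm)\le CnI$. If no exit occurs for any $j$, the interval is quiet. ∎

## Appendix B. Lower bounds on the Bayes risk

*Proof of Proposition 1(2).* We construct pairs of latent paths that differ at many times but are hard to distinguish.

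*Step 1: cycles.* Condition on a state-1 run starting at time 1. The path then splits into i.i.d. cycles. Cycle $i$ consists of a state-1 run of length $V_i$, followed by an independent word $W_i$ in the other states. Its number of runs $M_i$ has mean at most $A+1$, and its length has mean $1/\nu_1\le Cm$.

Let $e_q(s)$ be the $P_s$-expected number of errors of $S^*$ in the first $q$ cycles. The rule commutes with shifts, so the cycle formula for stationary regenerative processes gives
$$
Ee_q(S)=qR^*/\nu_1\le CqmR^*.\tag{B.1}
$$
Suppose that the first $q$ cycles of $s$ and $s'$ occupy the same interval, and that the paths agree outside it. Any labeling makes at least $D=D(s,s')$ errors in total against the two paths. By (A.1),
$$
e_q(s)+e_q(s')\ge\tfrac12De^{-2AID}.\tag{B.2}
$$

*Step 2: displacing a block.* Put $n=\lceil\omega^2/\sigma^2\rceil$ and $\Delta=\max(1,\lfloor c_0\omega\rfloor)$. By (1),
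$$
\omega\ge1/A,\qquad \Delta\asymp\omega,\qquad n\omega\le2/I,\qquad \sigma\sqrt{n-1}\le\omega\le\sigma\sqrt n.
$$
Choose $c_0$ small. Lemma 1 then gives $\bar\varphi_k(\Delta)\ge1/2$ for all $k$, and $\mathrm{TV}(U,U+\Delta)\le1-c$ for a sum $U$ of $n$ state-1 sojourns.

We can therefore couple $(V_1,\ldots,V_n)$ with a vector $(V_1',\ldots,V_n')$ of the same law whose sum is larger by exactly $\Delta$ with probability at least $c$. To do so, couple the sums maximally and draw the vectors given their sums. Independently, couple $(V_{2n+1},\ldots,V_{3n})$ with a copy whose sum is smaller by $\Delta$ with probability at least $c$.

Leave all other $V_i$ and all $W_i$ unchanged. The resulting path $S'$ has the same law as $S$. The event $H$ that both couplings succeed has probability at least $c$, and on $H$ inequality (B.2) applies with $q=3n$.

*Step 3: distance between the paths.* Each run of cycle $i$ has its right endpoint displaced by $\tau_i=\sum_{l\le i}(V_l'-V_l)$. Every disagreement lies between the two positions of some endpoint. Thus $D\le\sum_{i\le3n}M_i|\tau_i|$ on $H$.

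On $H$, we have $\tau_i=\Delta$ for $n\le i\le2n$, and $\tau_{3n}=0$. Within either coupled group, the difference between partial sums of fewer than $n$ terms has mean absolute value at most $2A\sigma\sqrt{n-1}\le2A\omega$. The $M_i$ are independent of the couplings, so
$$
E(D\mathbf 1_H)\le Cn\omega\le C/I.
$$

Conversely, on $H$,
$$
D\ge\Delta\sum_{i=n+1}^{2n}\mathbf 1\{|W_{i-1}|\ge\Delta,\ V_i\ge\Delta\}.
$$
Indeed, for each counted cycle, the displaced word $W_{i-1}$ covers the first $\Delta$ times of the original state-1 run. The sum is independent of $H$, is at most $n$, and has mean at least $n/4$. It is therefore at least $n/8$ with probability at least $1/8$.

By Markov's inequality, with probability at least $c$ the event $H$ occurs and $n\Delta/8\le D\le C/I$. Now (B.1) and (B.2) give $nmR^*\ge cn\Delta$, which is the first bound.

*Step 4: exchanging two regimes.* Let $K\ge3$. The first cycle has run labels $1,2,3$ with probability at least $A^{-3}$, and likewise $1,3,2$. Exchanging its second and third runs maps the first conditional law to the second. By Lemma 1 and Markov's inequality, both lengths lie in $[cm,Cm]$ with conditional probability at least $1/2$, and then $D\asymp m$. Equations (B.1) and (B.2), with $q=1$, give $R^*\ge ce^{-CmI}$. ∎

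## Appendix C. Lower bound for monotone smoothers

*Proof of Proposition 4.*

*Step 1: examples.* A running mode thresholds a sum of nondecreasing functions, identical across its window, so it has both required properties. The HMM log-odds is the limit of the truncations of
$$
x_0+F_-(x_{-1}+F_-(x_{-2}+\cdots))+F_+(x_1+F_+(x_2+\cdots)),
$$
where $F_-(z)=\log\{(p_{11}e^z+p_{21})/(p_{12}e^z+p_{22})\}$ and $F_+$ uses the transposed matrix. Both maps are bounded, and their derivatives lie in $[0,1)$ when $p_{11}+p_{22}\ge1$. They are thus nondecreasing and satisfy $x+F_\pm(x'+z)\ge x'+F_\pm(x+z)$ for $x\ge x'$, as required.

*Step 2: an order on paths.* Let $q(u)$ be the $P_u$-probability that the smoother assigns state 1 at time 0. Write $u\preceq v$ if $v$ has at least as many ones as $u$ on $\{0\}$, on every $\{1,\ldots,n\}$ and on every $\{-n,\ldots,-1\}$. We claim that this implies $q(u)\le q(v)$.

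Let $h$ be the indicator that $G_n$ exceeds a given level. Changing a state from 2 to 1 cannot decrease the mean of $h$, because $f_1-f_2$ has the sign of $X$. Next, change two adjacent states on one side from $(2,1)$ to $(1,2)$, listing the nearer one first. With the other observations fixed, the mean increases by
$$
\iint_{X(y)>X(y')}\{h(y,y')-h(y',y)\}\{f_1(y)f_2(y')-f_2(y)f_1(y')\}\ge0.
$$

If $u\preceq v$, these operations turn $u$ into $v$ on $[-n,n]$. On each side, move the successive ones of $u$ to the positions of the corresponding ones of $v$, and then add the missing ones. Thus $G_n$ is stochastically larger under $P_v$. Stochastic order passes to the limit $G$, proving the claim.

*Step 3: comparing two times.* Fix a path $u$ and put $v_i=u_{i+d}$. Obtain $u'$ by setting $u_0,\ldots,u_d$ to 2, and $v'$ by setting $v_{-d},\ldots,v_{-1}$ to 1.

Read outward from zero, the right side of $u'$ consists of $d$ twos followed by the right side of $v'$. The left side of $v'$ consists of $d$ ones followed by the left side of $u'$. Hence $u'\preceq v'$. By (A.1),
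$$
q(u)-q(v)\le2\sqrt{2(d+1)I}\le\tfrac12.
$$
If $u_0=1$ and $u_d=2$, the error probabilities at times 0 and $d$ sum to $1-q(u)+q(v)\ge1/2$. Averaging over the stationary path proves (2).

*Step 4: semi-Markov paths.* Take $d=\lfloor c_0\min(m,1/I)\rfloor$ with $c_0$ small. If $d\ge1$, then (2) applies, and Lemma 1 gives
$$
\Pr(S_0=1,S_d=2)\ge\nu_{12}\sum_{x=1}^d\bar\varphi_1(x)\bar\varphi_2(d+1-x)\ge cd/m.
$$
If $d=0$, then $\omega\ge1/A\ge c\min(m,1/I)$, and Proposition 1(2) gives the bound. ∎

## Appendix D. Risk of the hidden Markov benchmark

### D.1 Smoothing lemmas

For a word $u$ of states, let $p(u)$ be the product of its HMM transition probabilities. Let $\Lambda(u)$ be its likelihood ratio against the true path over the observations under consideration, so that $E_s\Lambda(u)\le1$. Off-diagonal transition probabilities lie in $[c/m,1/m]$, and diagonal ones lie in $[1-1/m,1]$.

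**Lemma 3 (Errors within a run).** *There are constants $\xi_0$ and $C_0$ such that the following holds under Assumption 1 when $\xi\ge\xi_0$. Let $s$ be any path in which the run containing $t$ has $a$ earlier and $b$ later times, and has length at least $v_0=C_0(\log\xi)/I$. Then*
$$
P_s(\widehat S_t\ne s_t)\le2E_s\{1-\gamma_t(s_t)\}\le C(\xi^{-3/2}+e^{-cIa}+e^{-cIb}).
$$

*Proof.* Write $\gamma_t(k)\propto\alpha_t(k)f_k(Y_t)\beta_t(k)$. The forward and backward vectors $\alpha_t$ and $\beta_t$ sum to one and depend on the observations before and after $t$, respectively. We have
$$
\alpha_t(k)\propto\sum_{u:\,u_t=k}\alpha_{t-n}(u_{t-n})\,p(u)\Lambda(u),\tag{D.1}
$$
where $u=(u_{t-n},\ldots,u_t)$ and $\Lambda$ uses the $n$ observations preceding $t$. The vector $\beta_t$ satisfies the same recursion in reverse time, with the transposed matrix. Steps 1 and 2 use only the stated bounds on the matrix entries, so they apply to both vectors.

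*Step 1: a bound at arbitrary times.* Suppose that $1\le n\le m/2$ and the preceding $n$ times are quiet. A word with $i$ changes then has $4^{-i-1}\le\Lambda(u)\le4^{i+1}$. The normalizing sum in (D.1) is at most $4(1+4K/m)^n\le C$. From any initial state, the words ending in $k$ with at most one change have total weight at least $cn/m$. Hence $\alpha_t(k)\ge cn/m$.

Also, $\alpha_t(k)\ge c/m$ always. Lemma 2 now gives $P_s\{\alpha_t(k)<z/\xi\}\le Cz$ for every $z>0$. Integrating,
$$
E_s\alpha_t(k)^{-3/4}\le C\xi^{3/4}.\tag{D.2}
$$

*Step 2: contraction within a run.* Put $O_t(j)=\alpha_t(j)/\alpha_t(k)$ and $n=\lceil1/I\rceil$, so that $n/m\le C/\xi$. If $s=k$ on $[t,t+n-1]$, then (D.1) gives, for $j\ne k$,
$$
O_{t+n}(j)\le(1+C/\xi)\Big\{O_t(j)\Lambda_j+Z\sum_iO_t(i)\Big\}.
$$
Here $\Lambda_j$ is the likelihood ratio of the constant word $j$, and $Z$ is the sum of $p(u)\Lambda(u)$ over nonconstant words. Both are independent of $O_t$. Moreover,
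$$
E_sZ\le K\{(1+K/m)^n-1\}\le C/\xi,\qquad E_s\Lambda_j^{3/4}\le(E_s\Lambda_j^{1/2})^{1/2}\le e^{-1/2}.
$$
For large $\xi_0$, the quantity $z_t=\sum_{j\ne k}E_sO_t(j)^{3/4}$ therefore satisfies $z_{t+n}\le\frac23z_t+C\xi^{-3/4}$. Iterating over the $\lfloor a/n\rfloor$ blocks preceding $t$, and starting from (D.2), gives
$$
z_t\le C(\xi^{-3/4}+\xi^{3/4}e^{-cIa}).
$$

*Step 3: combining the two directions.* With $k=s_t$, we have $1-\gamma_t(k)\le\sum_{j\ne k}\{\gamma_t(j)/\gamma_t(k)\}^{3/4}$. The forward, emission and backward factors are independent under $P_s$, and the emission factor has mean at most one. Thus
$$
E_s\{1-\gamma_t(k)\}\le C\{\xi^{-3/2}+e^{-cIa}+e^{-cIb}+\xi^{3/2}e^{-cI(a+b)}\}.
$$
For large $C_0$, the first term absorbs the last. Finally, an error implies $\gamma_t(k)\le1/2$. ∎

For the rest of this appendix, fix $B\ge2(A+1)$ and put $N=\lceil B/I\rceil$ and $J=\{-2N,\ldots,2N\}$. Terms $o(1)$ refer to $\xi\to\infty$ with $B$ fixed, uniformly in all other quantities.

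Fix $j\ne k$. For $-2N\le x<2N$, let $s^x$ be the word on $J$ equal to $j$ up to time $x$ and to $k$ afterward. Call $x$ *central* if $-N\le x<N$. Let $H_x$ be the event that $S=s^x$ on $J$. By Lemma 1,
$$
\Pr(H_x)=\nu_{jk}\,\bar\varphi_j(x+2N+1)\,\bar\varphi_k(2N-x)=\nu_{jk}\{1+o(1)\}.\tag{D.3}
$$
The same lemma shows that, given $H_x$, both runs extend at least $v_0$ times beyond $J$ with probability $1-o(1)$.

Let $P_x$ be the law of $Y_J$ given $H_x$, with density $g_x$. The posterior distribution of $x$ under a uniform prior is $\pi(x)=g_x/\sum_{x'}g_{x'}$. Regard $\pi$ as a distribution on the words $s^x$, and let $\delta$ be its total-variation distance from the HMM posterior of the word on $J$.

**Lemma 4 (Reduction to one change).** *For central $x$, $E(\delta\mid H_x)\le Ce^{-cB}+o(1)$.*

*Proof.* By Lemma 3, the HMM posterior probability that the endpoint states differ from $(j,k)$ has conditional mean at most $Ce^{-cB}+o(1)$. Given these endpoint states, the posterior is proportional to $p(u)\Lambda(u)$.

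The sum of these weights over words with at least two changes has mean at most $C(N/m)^2\le CB^2\xi^{-2}$. Put $n=\lceil\xi^{-1/2}/I\rceil\le N$. The interval $[x+1,x+n-1]$ is quiet except with probability $C\xi^{-1/2}$. When it is quiet, the words $s^x,\ldots,s^{x+n-1}$ have total weight at least $cn/m\ge c\xi^{-3/2}$. Words with several changes therefore have expected posterior probability $o(1)$, given the endpoint states.

Finally, the weights $p(s^{x'})$ agree with one another up to factors $1+O(N/m)=1+o(1)$. ∎

### D.2 Proof of Proposition 1(1)

*Step 1: upper bound.* We may assume $\xi\ge\xi_0$. By (A.2) and Lemma 1, time 0 lies in a run shorter than $v_0$ with probability at most $C(v_0/m)^{1+1/A}=o(1/\xi)$. Each value of $a$, and each value of $b$, has probability at most $C/m$. Lemma 3 gives
$$
R^{\mathrm H}\le o(1/\xi)+\frac Cm\sum_{a\ge0}e^{-cIa}\le C/\xi.\tag{D.4}
$$

*Step 2: lower bound for large $\xi$.* For small $\varepsilon>0$, let $x_-$ be the first point where the distribution function of $\pi$ reaches $1/2-\varepsilon$. Let $x_+$ be the first point where it exceeds $1/2+\varepsilon$. If $\delta\le\varepsilon$, the HMM assigns $j$ to all $t\le x_-$ in $J$, and $k$ to all $t>x_+$ in $J$. The open interval $(x_-,x_+)$ has $\pi$-probability at most $2\varepsilon$, so
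$$
\sum_xP_x(x_-<x<x_+)\le8\varepsilon N.
$$

Put $n=\lceil1/I\rceil\le N/2$, and call $x$ *far* if its distance from both $x_-$ and $x_+$ is at least $n/2$. For every value of the data, one of $x,x+n,x+2n$ is far. The corresponding densities differ on two blocks of length $n$. Applying (A.1) to each block,
$$
\int\min(g_x,g_{x+n},g_{x+2n})\ge(\tfrac12e^{-2AIn})^2\ge c_1.
$$
There are at least $N$ central triples, so $\sum_{x\text{ central}}P_x(x\text{ is far})\ge c_1N/3$.

Take $\varepsilon=c_1/96$. By Lemma 4, we can choose $B$ and then $\xi_1$ so that $\Pr(\delta>\varepsilon\mid H_x)\le c_1/24$ for central $x$ and $\xi\ge\xi_1$. If the true change $x$ is far, lies outside $(x_-,x_+)$, and $\delta\le\varepsilon$, the HMM makes at least $n/2$ errors in $J$. The conditional probabilities of this event sum to at least $c_1N/6$. By (D.3), $(4N+1)R^{\mathrm H}\ge cNn/m$, so $R^{\mathrm H}\ge c/\xi$.

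*Step 3: bounded $\xi$.* Let $\xi<\xi_1$. If $K\ge3$ or $m<2$, Proposition 1(2) gives $R^{\mathrm H}\ge R^*\ge c$. Otherwise $K=2$ and $p_{11}+p_{22}\ge1$, so Proposition 4 applies. ∎

### D.3 Proof of Proposition 3

Since $\sigma\le Cm$, the hypothesis implies $\xi\to\infty$. Terms $o(1)$ now refer to $\sigma I\to\infty$, with $B$ fixed. Put $T=\mathbf 1\{\widehat S_0\ne S_0\}-\mathbf 1\{S_0^*\ne S_0\}$. We split $ET=R^{\mathrm H}-R^*$ according to the number of changes in $J$.

*Step 1: no change, or several.* With no change in $J$, time 0 has $a,b\ge2N$. The calculation in (D.4) bounds this contribution by $\{Ce^{-cB}+o(1)\}/\xi$. Two or more changes occur with probability at most $C(N/m)^{1+1/A}=o(1/\xi)$.

*Step 2: removing the information outside the window.* On $H_x$, let $a,b\ge0$ now denote the lengths by which the two runs extend beyond $J$. The joint probability of $H_x$, $a$ and $b$ is
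$$
\nu_{jk}\,\varphi_j(a+x+2N+1)\,\varphi_k(b+2N-x).
$$
The conditional law of the path beyond these runs does not depend on $x$.

Define $Q_x$ from $\Pr(\cdot\mid H_x)$ by giving $a$ and $b$ the independent laws $\varphi_j$ and $\varphi_k$ instead. Since $N/\sigma\to0$, Lemma 1 shows that the two laws differ by $o(1)$ in total variation. The contribution of the pair $(j,k)$ to $ET$ is thus $\nu_{jk}\sum_xE_{Q_x}T+o(1/\xi)$.

Under $Q_x$, the observations outside $J$ are independent of $Y_J$, and their law does not depend on $x$. Under the uniform mixture of the $Q_x$, the posterior of $x$ given the whole record is therefore $\pi$. Let $\pi_0$ be the induced distribution of the state at time 0. Then
$$
\sum_xE_{Q_x}T\le\sum_xE_{Q_x}Z,\qquad Z=\max_l\pi_0(l)-\pi_0(\widehat S_0).
$$

*Step 3: bounding the excess risk.* For central $x$, use $Z\le2\delta$ and Lemma 4. For other $x$, use
$$
Z\le\mathbf 1\{\widehat S_0\ne S_0\}+1-\pi_0(S_0).
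$$
The indicator has mean at most $Ce^{-cB}+o(1)$ by Lemma 3. For the remaining term,
$$
\sum_{x<-N}\int g_x\,\pi_0(j)\le\int\min\Big(\sum_{x<-N}g_x,\ \sum_{x\ge0}g_x\Big)\le2Ne^{-NI}.
$$
The last inequality uses the likelihood-ratio test on $\{-N+1,\ldots,0\}$, where the state is $k$ in the first group and $j$ in the second. The case $x\ge N$ is symmetric.

Altogether, $R^{\mathrm H}-R^*\le\{CBe^{-cB}+o(1)\}/\xi$. Eventually $\omega=1/I$, so $R^*\ge c/\xi$. Hence $\limsup R^{\mathrm H}/R^*\le1+CBe^{-cB}$. Let $B\to\infty$. ∎

## Appendix E. A classifier attaining the lower bound

*Proof of Proposition 1(3).* The case $\omega=m$ is trivial, and the case $\omega=1/I$ follows from $R^*\le R^{\mathrm H}$. We may thus assume that $\omega=(\sigma^2/I)^{1/3}\le1/I$, and that $\omega\le c_0m$ for a small constant $c_0$. Then $\sigma\le\omega$ and $m\ge8$. Put $n=\lceil\omega^2/\sigma^2\rceil$ and $L=\lceil4Anm\rceil$, so that
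$$
1/I\le n\omega\le2/I,\qquad \sigma\sqrt n\le2\omega.
$$
We construct a labeling of $\{1,\ldots,L\}$ with at most $C/I$ expected errors. This gives $R^*\le C/(IL)\le C\omega/m$.

*Step 1: templates.* Choose labels $b_1,b_2,\ldots$ with $b_i\ne b_{i+1}$, and a positive multiple $\theta_1\le2Am$ of $\lceil\omega\rceil$. Put $\theta_0=0$ and $\theta_i=\theta_{i-1}+m_{b_i}$ for $i\ge2$. The associated *template* is the word on $\{1,\ldots,L\}$ equal to $b_i$ on $(\theta_{i-1},\theta_i]$.

Let $T_1<T_2<\cdots$ be the true run endpoints from time 1 onward. Let $s^\circ$ be the template with the true labels and the least admissible $\theta_1\ge\min(T_1,Am)$. Since $\Pr(S_1=k,T_1=u)=\nu_k\bar\varphi_k(u)$, we have $E(T_1-Am)_+\le C\sigma^2/m\le C\omega$.

Given the labels, the later increments of $T_i-\theta_i$ are independent and centered, with variances at most $A^2\sigma^2$. Hence $E|T_i-\theta_i|\le C\omega$ for $i\le Cn$. At most $Cn$ template runs cover the window, and every disagreement lies between some $T_i$ and $\theta_i$ with $i\le Cn$. Therefore
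$$
ED(S,s^\circ)\le Cn\omega\le C/I.\tag{E.1}
$$

*Step 2: a bounded contrast.* Put $\bar f=\sum_kf_k$ and $\|g\|^2=\int g^2/\bar f$. We claim that $\|f_j-f_k\|^2\asymp I$ for $j\ne k$. We have $\int(\sqrt{f_j}-\sqrt{f_k})^2\asymp I$, and the upper bound follows from $(f_j-f_k)^2/\bar f\le2(\sqrt{f_j}-\sqrt{f_k})^2$.

For the lower bound, any $M\ge4K$ satisfies
$$
(\sqrt{f_j}-\sqrt{f_k})^2\le M\frac{(f_j-f_k)^2}{\bar f}+\frac{4K}M\sum_l(\sqrt{f_l}-\sqrt{f_j})^2.
$$
The first term suffices where $\bar f\le M(f_j+f_k)$. Elsewhere, the left side is at most $\bar f/M$, while the largest density $f_l$ satisfies $(\sqrt{f_l}-\sqrt{f_j})^2\ge\bar f/(4K)$. Integrating, with $M$ a large constant, proves the claim.

Define $\psi_k=2f_k/\bar f-\|f_k\|^2$. Its mean under $f_l$ is $\|f_l\|^2-\|f_k-f_l\|^2$. For $j\ne k$, the difference $\psi_j-\psi_k$ is bounded by 3 in absolute value. It has mean and variance at most $CI$ in every state, and mean at most $-cI$ in state $k$.

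Let $\hat s$ maximize $\sum_t\psi_{s_t}(Y_t)$ over templates. Condition on $S$, and consider a template $s$ with $r=D(s,s^\circ)\ge C_2D(S,s^\circ)$, where $C_2$ is a large constant. Its contrast minus that of $s^\circ$ has mean at most $-cIr$ and variance at most $CIr$. Bernstein's inequality gives $\Pr(\hat s=s\mid S)\le e^{-c_2Ir}$. Thus
$$
E\{D(\hat s,s^\circ)\mid S\}\le C_2D(S,s^\circ)+\sum_sD(s,s^\circ)e^{-c_2ID(s,s^\circ)}.\tag{E.2}
$$

*Step 3: counting templates.* We show that at most $C(1+Ir)e^{c_2Ir/2}$ templates lie within distance $r$ of $s^\circ$. A template is determined by its sequence of run labels and by $\theta_1$.

Two templates with the same labels, whose values of $\theta_1$ differ by $u\le m/2$, disagree at $u$ times next to each of their first $n$ changes. Divide the range of $\theta_1$ into $\lceil4A\rceil$ intervals of length at most $m/2$. Each label sequence then contributes at most $C\{1+r/(n\omega)\}\le C(1+Ir)$ templates.

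If $K=2$, labels alternate and the number of runs is within $C$ of $2L/(m_1+m_2)$. There are thus at most $C$ label sequences.

If $K\ge3$, divide the window into at most $Cn$ cells of length $\ell=\lfloor m/4\rfloor$, discarding any remainder. In each cell, fix a label that $s^\circ$ takes on at least half of the cell. A template within distance $r$ takes this label somewhere in every cell, apart from at most $2r/\ell$ exceptions. For each exceptional cell, record one label that the template does take there. Record also its first and last labels.

Every interior run of a template contains a whole cell, so these records determine its label sequence. There are therefore at most $K^2(1+CKn)^{2r/\ell}$ such sequences. Since $n\le1+(m/\sigma)^2$, this is at most $K^2e^{c_2Ir/2}$ when $mI\ge C\log(2+m/\sigma)$.

Grouping distances into intervals of length $1/I$ bounds the sum in (E.2) by $(C/I)\sum_{i\ge1}i^2e^{-c_2i/2}\le C/I$. Together with (E.1), this gives $ED(\hat s,S)\le C/I$. ∎

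## Appendix F. The largest gain and the scope of the assumptions

*Proof of Proposition 2.* Put $\kappa=m/\sigma$, which is at least $c$ by Lemma 1. Since $\omega/m=\min\{1,1/\xi,(\kappa^2\xi)^{-1/3}\}$, Proposition 1 gives
$$
R^{\mathrm H}/R^*\le C\max\{1,\ \kappa^{2/3}\min(\xi^{1/3},\xi^{-2/3})\}.\tag{F.1}
$$
The reverse inequality holds, with a constant $c$, whenever Proposition 1(3) applies. For $K=2$, the maximum order is $\kappa^{2/3}$, attained at $\xi=1$.

Let $K\ge3$. If $\xi\le c_0\log(2+\kappa)$ with $c_0$ small, the exponential lower bound on $R^*$ limits the gain to $C(2+\kappa)^{1/2}$. This is at most $C\{\kappa/\log(2+\kappa)\}^{2/3}$. For larger $\xi$, the same bound follows from (F.1).

The order is attained at $\xi=C\log(2+\kappa)$. The corresponding $I$ is at most one for large $\kappa$, because $m\ge\kappa$. For bounded $\kappa$, it suffices that the gain is at least one.

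Finally, every $I>0$ is realized in dimension at least $K-1$ by Gaussian emissions with a common covariance matrix and pairwise squared Mahalanobis distances $8I$ between their means. ∎

**Remark 1 (Irregular sojourn laws).** The shape condition in (A2) cannot be omitted. Let $K=2$ and $I=1/64$, and let both sojourn laws be uniform on $\{a,2a\}$ for an integer $a\ge2$. Then $m/\sigma=3$, and (2) with $d=1$ gives $R^{\mathrm H}\ge1/(12a)$.

All changes lie in one residue class modulo $a$, and the record identifies this class almost surely. Indeed, $h=(f_1-f_2)/(f_1+f_2)$ has means $\pm\eta\ne0$ in the two states. The average of $h(Y_t)h(Y_{t+1})$ along a residue class converges to $\eta^2$, except along the class containing the changes, where the limit is $-\eta^2/3$.

A likelihood-ratio test on the resulting block of $a$ observations gives $R^*\le e^{-a/64}$. The gain is therefore at least $e^{a/64}/(12a)$, although the coefficient of variation is fixed. For unrestricted nonparametric sojourns, no bound in terms of $m/\sigma$ alone is possible.
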